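# A Short Proof of the Asymptotic Optimality of k-GIC Weights for Restricted Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie and Du showed that the $k$-class generalized information criterion ($k$-GIC) selects asymptotically optimal weights for averaging restricted linear models. Among their assumptions, the error covariance matrix has bounded trace, and the squared penalty factor is negligible relative to the minimal total risk. This paper proves their theorem by the triangle inequality and one application of Markov's inequality. The proof requires only that the penalty factor times the trace be negligible relative to the minimal total risk. Under this condition, the errors may be non-Gaussian and arbitrarily dependent, and the weights may be continuous. An example shows that the theorem fails if the bound on the trace is simply removed.

## 1. Introduction

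An investor who tracks a target with a portfolio of stocks is fitting a regression whose coefficients obey linear restrictions. Different sets of stocks give different restricted models, and the investor may average their fits instead of keeping only one. Xie and Du [1] proposed choosing the averaging weights by the $k$-GIC. Their main result, Theorem 9 of [1], says that the loss of the selected weights is asymptotically the smallest attainable.

Results of this kind have a long history. Li [2] established the optimality of Mallows' criterion over discrete index sets, Andrews [3] allowed heteroscedastic errors, and Shao [4] studied general penalty factors. Hansen [5] carried Li's method over to model averaging with discrete weights. Wan et al. [6] and Zhang [7] treated continuous weights, Zhang et al. [8] considered jackknife averaging with dependent data, and Fang et al. [9] examined nested models with a general penalty factor. For independent errors, Bellec [10] and Peng [11, 12] derived oracle inequalities for Mallows-type weights under fourth-moment, sub-Gaussian, or Gaussian assumptions.

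The only proof of Theorem 9 that we know is the original one, which follows Li [2]. It expands the criterion and the loss and shows that their random parts are uniformly negligible. This takes six lemmas, including a variance formula for Gaussian quadratic forms, and four applications of Chebyshev's inequality summed over the weight set.

This paper avoids the expansion by working with distances instead of their squares. Whatever the weights, the distances from the fit to the data and to the true mean differ by at most the length of the error vector. The bounded trace assumed in [1] keeps this length bounded in probability, while the smallest distance to the mean diverges. Hence a single random variable controls all weights at once. The proof needs neither normality nor a sum over the weight set. Under the bounded-trace and penalty assumptions of [1], it therefore also answers the question about continuous weights raised in the conclusions of that paper.

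The ingredients are classical. Comparing a minimizer with a competitor is the basic inequality of least squares theory [13], and passing through the data by the triangle inequality is the usual argument for minimum distance estimators [14]. Our contribution is the observation that these devices suffice for the theorem of [1].

Section 2 describes the model and the estimator. Section 3 bounds the loss from below, and Section 4 proves the theorem. Section 5 examines the assumptions through an example, and Section 6 concludes.

## 2. Restricted Models and the Average Estimator

Following [1], consider

$$
y_i=\sum_{j=1}^{p}x_{i,j}\theta_j+\sum_{l=1}^{\infty}z_{i,l}\psi_l+e_i,\qquad i=1,\dots,n,
\tag{1}
$$

subject to

$$
r_s\theta_s=\sum_{l=1}^{\infty}a_{s,l}\psi_l+b_s,\qquad s=1,\dots,p,
\tag{2}
$$

where the constants $r_s\neq0$, $a_{s,l}$, and $b_s$ are known. The regressors are fixed, or else all statements are conditional on them. Write (1) as $Y=\mu+e$, where $\mu$ is nonrandom and $Ee=0$, and put

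$$
\Omega_n=E(ee^T),\qquad \Gamma_n=\operatorname{tr}(\Omega_n)=E\|e\|^2<\infty .
\tag{3}
$$

For $m=1,\dots,M$, the $m$th candidate model keeps the first $K_m$ coefficients $\psi_l$. Let $X=(x_{i,j})$, $R=\operatorname{diag}(r_s)$, and $B=(b_1,\dots,b_p)^T$. Let $Z_m$ and $A_m$ consist of the first $K_m$ columns of $(z_{i,l})$ and $(a_{s,l})$. After (2) is used to eliminate the $\theta_s$, the least squares fit of this model is $c+P_m(Y-c)$. Here $c=XR^{-1}B$, and $P_m$ is the orthogonal projector onto the column space of $Z_m+XR^{-1}A_m$.

Let $\mathcal W$ be any nonempty closed subset of the simplex $\{w\in[0,1]^M:\sum_m w_m=1\}$, for instance a finite grid or the whole simplex. The candidate models, $M$, and $\mathcal W$ may depend on $n$. The average estimator is

$$
\hat\mu(w)=c+P(w)(Y-c),\qquad P(w)=\sum_{m=1}^{M}w_mP_m .
\tag{4}
$$

**Lemma 1.** *For every $w\in\mathcal W$, one has $\|P(w)e\|\le\|e\|$ and $0\le\operatorname{tr}(P(w)\Omega_n)\le\Gamma_n$.*

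*Proof.* Both statements hold for each $P_m$, because $\|P_me\|\le\|e\|$ and $\operatorname{tr}(P_m\Omega_n)=E\|P_me\|^2$. Both are preserved under convex combinations. □

## 3. A Lower Bound for the Average Squared Error

Fix $k>0$ and write $\|v\|_k=\sqrt{k}\,\|v\|$. The average squared error, its expectation, and the minimal total risk are

$$
L_n(w)=\frac{\|\mu-\hat\mu(w)\|_k^2}{n},\qquad R_n(w)=EL_n(w),\qquad \alpha_n=\inf_{w\in\mathcal W}nR_n(w).
\tag{5}
$$

We work with the distances

$$
\ell(w)=\|\mu-\hat\mu(w)\|_k=\sqrt{nL_n(w)},\qquad \ell_*=\inf_{w\in\mathcal W}\ell(w).
$$

**Lemma 2.** *One has $\ell_*\ge\sqrt{\alpha_n}-\sqrt{k\Gamma_n}-\|e\|_k$.*

*Proof.* By (4), $\mu-\hat\mu(w)=\beta(w)-P(w)e$, where $\beta(w)=(I-P(w))(\mu-c)$ is nonrandom. Since $Ee=0$, Lemma 1 gives

$$
\alpha_n\le nR_n(w)=\|\beta(w)\|_k^2+E\|P(w)e\|_k^2\le\|\beta(w)\|_k^2+k\Gamma_n .
\tag{6}
$$

Thus $\|\beta(w)\|_k\ge\sqrt{\alpha_n}-\sqrt{k\Gamma_n}$. The triangle inequality and Lemma 1 give $\ell(w)\ge\|\beta(w)\|_k-\|e\|_k$. Combine these bounds and take the infimum over $w$. □

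## 4. The k-GIC and Its Asymptotic Optimality

For a nonrandom penalty factor $\hbar=\hbar_n\ge1$, the $k$-GIC is

$$
C_n(w)=\frac{\|Y-\hat\mu(w)\|_k^2}{n}+\frac{2\hbar}{n}\operatorname{tr}(P(w)\Omega_n).
\tag{7}
$$

Let $\hat w$ be any measurable minimizer of $C_n$ over $\mathcal W$. It is *asymptotically optimal* if

$$
\frac{L_n(\hat w)}{\inf_{w\in\mathcal W}L_n(w)}\xrightarrow{p}1 .
\tag{8}
$$

**Assumptions.** Theorem 9 of [1] asserts (8) under the following conditions.

- **(A1)** The sum $\Gamma_n$ of the eigenvalues of $\Omega_n$ is bounded by a constant $\Gamma$. This is the first part of the standing assumption (17) of [1].
- **(A2)** $\hbar^2/\alpha_n\to0$. This is (35) of [1].
- **(A3)** The errors are Gaussian with bounded variances and absolutely summable autocovariances, and $\sum_{w\in\mathcal W}(nR_n(w))^{-N}\to0$ for every positive integer $N$. These are (9), the second part of (17), and (36) of [1].

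As in the proof in [1], $\Gamma$ does not depend on $n$, and (A2) is an ordinary limit. Section 5 shows that the theorem is false under the weaker readings of these two conditions. We do not use (A3).

**Theorem 3.** *Suppose that $\alpha_n>0$ and $\delta_n=\hbar\Gamma_n/\alpha_n\to0$. Then*

$$
\frac{L_n(\hat w)}{\inf_{w\in\mathcal W}L_n(w)}=1+O_p\big(\sqrt{\delta_n}\big).
\tag{9}
$$

*In particular, (A1) and (A2) imply (8), so Theorem 9 of [1] holds.*

*Proof.* Let $w\in\mathcal W$. By Lemma 1, the penalty term in $nC_n$ lies between $0$ and $2\hbar\Gamma_n$. Hence $C_n(\hat w)\le C_n(w)$ implies

$$
\|Y-\hat\mu(\hat w)\|_k\le\|Y-\hat\mu(w)\|_k+\sqrt{2\hbar\Gamma_n}.
\tag{10}
$$

Replacing $Y$ by $\mu$ changes each of these two norms by at most $\|e\|_k$. Taking the infimum over $w$, we obtain

$$
\ell_*\le\ell(\hat w)\le\ell_*+2\|e\|_k+\sqrt{2\hbar\Gamma_n}.
\tag{11}
$$

Now $\Gamma_n\le\hbar\Gamma_n=\delta_n\alpha_n$ and $E\|e\|_k^2=k\Gamma_n$. By Markov's inequality, $\|e\|_k=O_p(\sqrt{\delta_n\alpha_n})$, and the numbers $\sqrt{k\Gamma_n}$ and $\sqrt{2\hbar\Gamma_n}$ are $O(\sqrt{\delta_n\alpha_n})$. Lemma 2 therefore gives $\ell_*\ge\sqrt{\alpha_n}/2$ with probability tending to one. Dividing (11) by $\ell_*$ on this event yields $\ell(\hat w)/\ell_*=1+O_p(\sqrt{\delta_n})$, and squaring gives (9).

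Finally, (A1), (A2), and $\hbar\ge1$ give $\delta_n\le\Gamma\hbar^2/\alpha_n\to0$. □

The proof of the main theorem is now complete. We add one extension, because (A1) excludes independent errors with a fixed positive variance. Such errors can still be handled when the candidate models are small enough. We use a projection familiar from linear aggregation [15]. Let $Q$ be the orthogonal projector onto the sum of the ranges of $P_1,\dots,P_M$, and let $\tau$ be its rank. Since the models are nested, $\tau\le\max_mK_m$.

**Corollary 4.** *Theorem 3 remains true with $\delta_n=\hbar\operatorname{tr}(Q\Omega_n)/\alpha_n$. In particular, (8) holds if the largest eigenvalue of $\Omega_n$ is bounded and $\hbar\tau/\alpha_n\to0$.*

*Proof.* Put $Y'=\mu+Qe$, whose error covariance $Q\Omega_nQ$ has trace $\operatorname{tr}(Q\Omega_n)$. Since $P(w)Q=QP(w)=P(w)$, replacing $(Y,\Omega_n)$ by $(Y',Q\Omega_nQ)$ changes neither $\hat\mu(w)$ nor the penalty. It therefore leaves $L_n$ and $\alpha_n$ unchanged.

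The residuals $Y-\hat\mu(w)$ and $Y'-\hat\mu(w)$ have the same image under $Q$. Their images under $I-Q$ are $(I-Q)(Y-c)$ and $(I-Q)(Y'-c)$, which do not involve $w$. By Pythagoras' theorem, the two criteria differ by a quantity free of $w$, so they have the same minimizers. Now apply Theorem 3 to $Y'$. The last statement follows from $\operatorname{tr}(Q\Omega_n)\le\tau\lambda_{\max}(\Omega_n)$. □

## 5. An Example on the Assumptions

This section is not needed for the proof. It shows that our reading of (A1) and (A2) omits no valid weaker reading of the kinds described below.

In (1) and (2), take $p=1$ and the restriction $\theta_1=0$. Let $z_{i,l}=1$ for $i=l$ and $z_{i,l}=0$ otherwise, and let $\psi_l=\sqrt3$ for all $l$. Then $c=0$, every $\mu_i$ equals $\sqrt3$, and $P_m$ keeps the first $K_m$ coordinates. For $n\ge4$, choose $K_1=1$, $K_2=\lfloor n/2\rfloor$, and $k=1$. Let $\mathcal W$ consist of $w^1=(1,0)$ and $w^2=(0,1)$.

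Let $e\sim N(0,\sigma_n^2I)$ and $\hbar=3/\sigma_n^2$, where either $\sigma_n^2=1$ or $\sigma_n^2=1/n$. Write $s=\lim\sigma_n^2\in\{0,1\}$. Then

$$
nL_n(w^m)=\sum_{i\le K_m}e_i^2+3(n-K_m),\qquad nC_n(w^m)=\sum_{i>K_m}y_i^2+6K_m .
\tag{12}
$$

By the law of large numbers,

$$
\begin{aligned}
L_n(w^1)&\xrightarrow{p}3, & L_n(w^2)&\xrightarrow{p}\frac{3+s}{2},\\
C_n(w^1)&\xrightarrow{p}3+s,\qquad & C_n(w^2)&\xrightarrow{p}\frac{3+s}{2}+3,
\end{aligned}
\tag{13}
$$

and $R_n$ has the same limits as $L_n$. Thus $\hat w=w^1$ with probability tending to one, and the ratio in (8) tends in probability to $6/(3+s)>1$. Moreover, $\alpha_n/n\to(3+s)/2$, and (A3) holds. Since $\delta_n=3n/\alpha_n$ is bounded, the condition $\delta_n\to0$ in Theorem 3 cannot be weakened to boundedness.

*Case 1.* Let $\sigma_n^2=1$. Then $\hbar=3$, so (A2) holds. The trace $\Gamma_n=n$ is finite for each $n$, yet (8) fails. Hence (17) of [1] must be read as a bound uniform in $n$.

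*Case 2.* Let $\sigma_n^2=1/n$. Then $\Gamma_n=1$, so (A1) holds. Keep $\hbar=3n$ for odd $n$, but take $\hbar=2$ for even $n$. Then $\liminf\hbar^2/\alpha_n=0$, yet (8) fails along the odd integers. Hence (35) of [1], although printed with a lower limit sign, must be read as an ordinary limit.

## 6. Conclusions

Under the assumptions of Xie and Du, the error vector and the penalty are both negligible beside the smallest attainable loss, and the optimality of the $k$-GIC follows from the triangle inequality. The single condition $\hbar\Gamma_n/\alpha_n\to0$ suffices. It allows any error distribution with mean zero and finite second moments, and any nonempty closed set of weights in the simplex.

The argument has two limitations. First, it does not reach errors of constant variance when the largest model dimension is comparable to or larger than $\alpha_n$. That regime lies outside (A1), optimality can fail there by Case 1, and positive results call for finer methods such as those in [2–7, 10–12]. Second, $\Omega_n$ is taken as known, as in Theorem 9 of [1]. The separate results of [1] on variance estimation are not treated here.
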